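\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}

\begin{document}
\title{\bf Optimal Rates for the Posterior Mean of a Gaussian Derivative Process on Arbitrary Cartesian Grids in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimization with a Gaussian derivative process relies on recovering the gradient of an objective function from its exact values. For twice continuously differentiable objectives on Cartesian grids with largest spacing $h$, Roy and Bhattacharya state the rates $h^{3/2}$ for the function and $h^{1/2}$ for the gradient. Their hypotheses include an eigenvalue condition that no infill design satisfies, which leaves open whether any Gaussian prior behaves in this way in high dimension.

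For every dimension $d$ we construct a Gaussian prior on $[0,1]^d$, with continuously differentiable paths, whose posterior mean attains the optimal uniform rates $h^2$ and $h$ for all such objectives. The grid may be any product of partitions of $[0,1]$. Neither the prior nor the constants depend on it, although both depend on $d$. Posterior draws converge with exponents that can be made arbitrarily close to $3/2$ and $1/2$. The construction also covers objectives whose gradient is only H\"older continuous.

Neither the prior nor the design can be chosen freely. On suitable Cartesian grids, the posterior mean of a generic $C^2$ objective diverges for every differentiable product covariance if $d\ge3$, and for every differentiable Mat\'ern covariance if $d\ge5$. If points may be added to the grids, it diverges for every differentiable, strictly positive definite covariance when $d\ge3$.
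\\[2mm]
{\it Keywords:} Cartesian grid; Fixed-domain infill asymptotics; Gaussian derivative process; Kernel interpolation; Mesh ratio.
\end{abstract}

\section{Introduction}

Gaussian processes are the usual surrogates for deterministic functions, and a surrogate used for optimization should reproduce gradients as well as values. This is guaranteed on every dense design when the objective belongs to the reproducing kernel Hilbert space (RKHS) of a differentiable prior. In high dimension that assumption is severe, since a classical smoothness class fits inside an RKHS with bounded kernel only if its order grows in proportion to the dimension \citep{SS}.

\citet[Section 4]{RB} aim at a much stronger conclusion. They assume two continuous derivatives, whatever the dimension, and a design containing a Cartesian grid with largest spacing $h$. The smallest spacing is unrestricted. They state that posterior draws and their gradients converge uniformly at the rates $h^{3/2}$ and $h^{1/2}$. However, their assumption (A6) keeps the eigenvalues of the correlation matrices away from zero. The smallest eigenvalue is at most one minus the correlation between any two design points, so (A6) is incompatible with infill. It is therefore natural to ask whether such a conclusion holds for any differentiable prior, and what the best rates are.

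In this article we construct, in each dimension, a prior whose posterior mean has errors $O(h^2)$ and $O(h)$ on all Cartesian grids (Theorem~\ref{th:mean}). No method can improve these rates. Its posterior draws attain the exponents of Roy and Bhattacharya up to an arbitrarily small loss (Theorem~\ref{th:draws}). We also show that product and Mat\'ern covariances fail once $d\ge3$ and $d\ge5$, respectively, and that for $d\geq3$ no differentiable prior handles all designs that merely contain a grid (Theorem~\ref{th:lower}).

The closest earlier results need low dimension, regular designs, or a prior without derivatives. For $d=1$, cubic splines have errors $O(h^2)$ and $O(h)$ on arbitrary partitions \citep{SM}. In any dimension the Brownian sheet yields multilinear interpolation on grids, but it has no derivative process. For targets outside the RKHS, the bounds of \citet{NWW} depend on the mesh ratio and require smoothness above $d/2$. The stability results of \citet{HNW} and \citet{EVH} assume quasi-uniform points, and \citet{H} treats a varying density through a weighted Lebesgue constant. Consistency for general designs was raised as a problem by \citet{VB}. We know of no earlier differentiable prior that is proved consistent for all $C^2$ functions on all Cartesian grids when $d\ge3$.

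Section~\ref{sec:prior} defines the prior. Section~\ref{sec:one} proves a stability estimate at a single scale, and Section~\ref{sec:conv} combines the scales to obtain the rates. Section~\ref{sec:lower} contains the negative results, and Section~\ref{sec:end} concludes.

\section{The prior and its posterior}\label{sec:prior}

\subsection{The objective function and the data}

Let $\cX=[0,1]^d$. For $1<\alpha\le2$, let $\|f\|_{C^{1,\alpha-1}}$ be the sum of $\|f\|_\infty$, $\|\nabla f\|_\infty$ and the H\"older seminorm of $\nabla f$ with exponent $\alpha-1$. For $\alpha=2$ this is finite for every $f\in C^2(\cX)$.

\begin{assumption}\label{ass}
In Sections~\ref{sec:prior}--\ref{sec:conv} we assume the following.
\begin{itemize}
\item[(B1)] $1<\tau<\alpha\le2$ and $\|f\|_{C^{1,\alpha-1}}<\infty$.
\item[(B2)] The function $f$ is observed without noise on a Cartesian grid $X=X_1\times\dots\times X_d$, where each $X_i\subset[0,1]$ is finite and contains $0$ and $1$. The largest gap in any $X_i$ is $h$.
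\end{itemize}
\end{assumption}

\subsection{The covariance function}

Put $k(t)=\frac32(1-|t|)_+^2$ and $k_\delta(t)=\delta^{-1}k(t/\delta)$. Then $k$ is a probability density, $k''$ is a finite measure, and
\begin{equation}\label{eq:khat}
\hat k(\xi)=\frac{6(\xi-\sin\xi)}{\xi^3}\asymp\frac1{1+\xi^2}.
\end{equation}
Let $M\ge100$ be an integer with $M^{1-\tau}\le\frac12$ and $M^{\tau-2}\le\frac12$. Further lower bounds on $M$, depending only on $d,\alpha,\tau$, will be imposed in Section~\ref{sec:conv}. Set $\delta_j=M^{-j}$, $a_j=\delta_j^\tau$, and
\begin{align}
\kappa_j(s,t)&=(1-s)(1-t)+st+\sum_{n\ge1}\hat k(\pi n\delta_j)\frac{2\sin(\pi ns)\sin(\pi nt)}{\pi^2n^2},\notag\\
c(x,y)&=\sum_{j\ge1}a_j\prod_{i=1}^d\kappa_j(x_i,y_i).\label{eq:cov}
\end{align}
Thus $\kappa_j$ is the covariance of a random line plus a Brownian bridge smoothed at scale $\delta_j$. Since $\hat k>0$, each $\kappa_j$ is strictly positive definite, and so is $c$.

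Our prior is the centered Gaussian process $g$ with covariance $\sigma^2c$, where $\sigma>0$. The posterior mean $m_Xf$ is the unique element of the span of $\{c(\cdot,y):y\in X\}$ that agrees with $f$ on $X$. Below, $C_d$ denotes constants depending only on $d$, whereas $C$ may also depend on $\alpha,\tau,M$. Neither depends on the grid.

\subsection{Existence of the derivative process}

Let $\cH$ be the RKHS of $c$, let $\Phi(x)=c(\cdot,x)$, and put $\nu=(1+\tau)/2$.

\begin{lemma}\label{lem:reg}
The map $\Phi:\cX\to\cH$ is continuously differentiable, and its derivative is H\"older continuous with exponent $\nu-1$. In particular, $g$ has a version with $C^1$ paths.
\end{lemma}
\begin{proof}
The series for $\kappa_j$ gives $\kappa_j(s,t)=\langle\phi_j(s),\phi_j(t)\rangle_{\ell^2}$. By \eqref{eq:khat}, with $\rho=|s-t|$,
\[
\|\phi_j\|^2\le C,\quad\|\phi_j'\|^2\le \frac C{\delta_j},\quad\|\phi_j(s)-\phi_j(t)\|^2\le C\rho,\quad
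\|\phi_j'(s)-\phi_j'(t)\|^2\le \frac C{\delta_j}\min\Big(1,\frac\rho{\delta_j}\Big).
\]
The map $\Phi$ is isometric to $x\mapsto(\sqrt{a_j}\bigotimes_i\phi_j(x_i))_j$. Since $\sum_j a_j/\delta_j<\infty$, it may be differentiated termwise, and
\[
\|\partial_i\Phi(x)-\partial_i\Phi(y)\|^2\le C\sum_j\delta_j^{\tau-1}\min(1,|x-y|/\delta_j)\le C|x-y|^{\tau-1}.
\]
Kolmogorov's criterion, applied to the mean square derivatives of $g$, gives the last assertion.
\end{proof}

\subsection{Reduction to a periodic spline problem}\label{sec:red}

On the torus $(\mathbb R/2\mathbb Z)^d$, let $K_j$ denote both the function $\prod_ik_{\delta_j}(x_i)$ and convolution with it. Define
\[
T_J=\sum_{j\ge J}a_jK_j,\qquad T=T_1.
\]
Reflect $X$ in the coordinate hyperplanes to obtain a periodic grid. A \emph{spline} is a continuous function that is multilinear on each cell of the grid. We shall see in Lemma~\ref{lem:key} that for each continuous periodic $f$ there is exactly one spline $q$ with $Tq=f$ on the grid. We write $\cE f=f-Tq$.

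\begin{lemma}\label{lem:red}
Suppose that in each dimension at most $d$,
\begin{equation}\label{eq:goal}
\|\cE f\|_\infty+h\|\nabla\cE f\|_\infty\le Ch^\alpha\|f\|_{C^{1,\alpha-1}}
\end{equation}
for all periodic $f$. Then the same bound holds for $f-m_Xf$ on $\cX$, without periodicity.
\end{lemma}
\begin{proof}
Write $u\in C[0,1]$ as $u(0)(1-s)+u(1)s+u^\circ(s)$. Let $k_{\delta_j}$ act on $u$ by fixing the first two terms and convolving the odd $2$-periodic extension of $u^\circ$. Tensor products of these maps define $K_j$ and $T$ on $\cX$. The function $\kappa_j(\cdot,t)$ is the image of $s\mapsto(1-s)(1-t)+\min(s,t)$. As $t$ runs through $X_i$, the latter functions form a basis of the linear splines with knots $X_i$. Hence $m_Xf$ is the unique interpolant of the form $Tq$ with $q$ a spline on $\cX$.

Applying the decomposition in every variable gives $f=\sum_F\lambda_Ff_F$, summed over the $3^d$ faces of the cube. Here $f_F$ depends on the free variables of $F$ and vanishes on the boundary of $F$, while $\lambda_F$ is multilinear in the other variables. The odd periodic extension of $f_F$ has norm at most $C_d\|f\|_{C^{1,\alpha-1}}$. The periodic spline that solves the problem for $f_F$ is odd in each variable, by uniqueness. Therefore $f-m_Xf=\sum_F\lambda_F\cE f_F$, where $\cE$ is taken in the dimension of $F$ and vertices contribute zero.
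\end{proof}

\section{Stability of interpolation at a single scale}\label{sec:one}

We first study interpolation by $T_J$ for data that are smooth at scale $\delta_J$. The constant must be independent of $M$ as well as of the grid. We use conjugation by exponential weights, in the manner of \citet{CT}, with a distance that shortens the long cells.

\subsection{A weighted estimate in one dimension}

Consider a circle of length at least $200$ with a finite set $Y$ of at least two knots. Let $\cS$ be the space of linear splines. Let $\cN$ be the set of points within distance $1$ of $Y$, and let $Z$ be a maximal $1$-separated subset of $Y$. In this subsection $\lesssim$ hides absolute constants.

For $0<\delta\le1$ put $|W|_\delta^2=\langle k_\delta*W,W\rangle$. By \eqref{eq:khat},
\begin{equation}\label{eq:dual}
|W|_1\lesssim|W|_\delta\le\|W\|_2,\qquad|\langle W,\theta\rangle|\lesssim|W|_\delta\,(\|\theta\|_2+\delta\|\theta'\|_2).
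\end{equation}
Fix $0<\eta\le1$, and let $\mathsf e_y$ be the unit mass at $y$. For $q\in\cS$ define
\[
\|q\|_\delta^2=|q'|_\delta^2+\eta\sum_{y\in Z}(k*q)(y)^2,\qquad
\Lambda q=-q''+\eta\sum_{y\in Z}(k*q)(y)\,\mathsf e_y.
\]
The first formula defines a Hilbert norm, with inner product $(\cdot,\cdot)_\delta$. The second defines a measure supported on the knots.

Let $\varrho(x,z)$ be the least value of $|A\cap\cN|$ over arcs $A$ joining $x$ and $z$. This is a pseudometric. Fix $z$ and put $\omega(x)=e^{\eta\varrho(x,z)}$. For $q\in\cS$, let $q^\pm$ be the spline whose values at the knots are those of $\omega^{\pm1}q$.

\begin{lemma}\label{lem:1d}
For $p,q\in\cS$, every point $x$, and every $\varphi\in H^2$ supported in $[z-1,z+1]$,
\begin{gather}
|\langle\Lambda q^+,k_\delta*p^-\rangle-(p,q)_\delta|\lesssim\sqrt\eta\,\|p\|_\delta\|q\|_\delta,\label{eq:i}\\
|\langle\Lambda q^+,\varphi\rangle|\lesssim\|q\|_\delta\,(\|\varphi\|_2^2+\|\varphi'\|_2^2+\delta^2\|\varphi''\|_2^2)^{1/2},\label{eq:ii}\\
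\|p^-\|_{L^2(x-1,x+1)}+|(k_\delta*p^-)(x)|+\sqrt\delta\,|(k_\delta*p^-)'(x)|\lesssim\frac{\|p\|_\delta}{\sqrt\eta\,\omega(x)}.\label{eq:iii}
\end{gather}
\end{lemma}
\begin{proof}
For $x$ in a cell $I$ let $s_q(x)=\max_I|q|$. Note that $|I\cap\cN|=\min(2,|I|)$. Within distance $\min(1,|I|/4)$ of one endpoint of $I$ we have $|q|\ge s_q/2$. Hence $\|s_q\|_{L^2(\cN)}\lesssim\|q\|_{L^2(\cN)}$. By \eqref{eq:khat},
\[
\|q-k*q\|_2+\|(k*q)'\|_2\lesssim|q'|_1.
\]
The intervals $[y-2,y+2]$, $y\in Z$, cover $\cN$ with bounded overlap. On each of them apply $\int u^2\lesssim u(y)^2+\int u'^2$ to $u=k*q$. This yields
\begin{equation}\label{eq:s}
\|s_q\|_{L^2(\cN)}\lesssim\eta^{-1/2}\|q\|_\delta.
\end{equation}

Write $(q^\pm)'=\omega^{\pm1}(q'+w_q^\pm)$. On a cell $I=[a,b]$,
\[
w_q^\pm(x)=\frac{\big((\omega(b)/\omega(x))^{\pm1}-1\big)q(b)-\big((\omega(a)/\omega(x))^{\pm1}-1\big)q(a)}{b-a}.
\]
The function $\log\omega$ is $\eta$-Lipschitz and oscillates by at most $\eta\min(2,|I|)$ on $I$. So $\int_I(w_q^\pm)^2\lesssim\eta^2\int_{I\cap\cN}s_q^2$, and we obtain
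\begin{equation}\label{eq:w}
\|w_q^\pm\|_2\lesssim\sqrt\eta\,\|q\|_\delta,\qquad|q^\pm-\omega^{\pm1}q|\lesssim\eta\,\omega^{\pm1}s_q.
\end{equation}

The contribution of $-(q^+)''$ to the pairing in \eqref{eq:i} is
\[
\big\langle q'+w_q^+,\ \omega\,k_\delta*\big(\omega^{-1}(p'+w_p^-)\big)\big\rangle.
\]
The operator here differs from convolution with $k_\delta$ by the kernel
\[
b(x,y)=k_\delta(x-y)\big(\omega(x)/\omega(y)-1\big).
\]
For $m,n\in\{0,1\}$ we have $\delta^{m+n}|\partial_x^m\partial_y^nb|\lesssim\eta\,1_{\{|x-y|\le\delta\}}$. The atom of $k_\delta''$ does not contribute, because the second factor vanishes on the diagonal. Every $W$ can be written as $V+\delta V'$ with $\|V\|_2\lesssim|W|_\delta$. Integration by parts and Schur's test therefore bound the bilinear form of $b$ by a multiple of $\eta|W_1|_\delta|W_2|_\delta$. Together with \eqref{eq:w}, this shows that the contribution equals $\langle q',k_\delta*p'\rangle+O(\sqrt\eta\|p\|_\delta\|q\|_\delta)$.

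For the sum over $Z$, \eqref{eq:s} and \eqref{eq:w} give
\begin{equation}\label{eq:m1}
\|\omega^{\mp1}(k*q^\pm)-k*q\|_{\ell^2(Z)}\lesssim\sqrt\eta\,\|q\|_\delta.
\end{equation}
Let $\theta$ be the primitive of $k_\delta-k$ supported in $[-1,1]$. Then $(k_\delta-k)*p^-=\theta*(p^-)'$ and $\|\theta\|_2+\delta\|\theta'\|_2\lesssim1$. Apply \eqref{eq:dual} to $W=p'+w_p^-$ and the test function $\sum_{y\in Z}t_y\,\omega(y)\theta(y-\cdot)/\omega$, where $\sum t_y^2=1$. We get
\begin{equation}\label{eq:m2}
\|\omega\,((k_\delta-k)*p^-)\|_{\ell^2(Z)}\lesssim\|p\|_\delta.
\end{equation}
Since $\|k*q\|_{\ell^2(Z)}\le\eta^{-1/2}\|q\|_\delta$, and likewise for $p$, it follows that
\[
\eta\sum_{Z}(k*q^+)(k_\delta*p^-)=\eta\sum_Z(k*q)(k*p)+O(\sqrt\eta\|p\|_\delta\|q\|_\delta).
\]
This proves \eqref{eq:i}.

Next, $\langle\Lambda q^+,\varphi\rangle=\langle q'+w_q^+,\omega\varphi'\rangle+\eta\sum_Z(k*q^+)\varphi$, and $\omega\le e$ on the support of $\varphi$. So \eqref{eq:ii} follows from \eqref{eq:dual}, \eqref{eq:w} and \eqref{eq:m1}.

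Finally, a cell $I$ meets $[x-1,x+1]$ in length at most $|I\cap\cN|$. Thus \eqref{eq:s} and \eqref{eq:w} bound the first term of \eqref{eq:iii}, and hence also $(k*p^-)(x)$. For the remaining terms, apply \eqref{eq:dual} to $p'+w_p^-$ with the test functions $\theta(x-\cdot)/\omega$ and $k_\delta(x-\cdot)/\omega$, noting that $\|k_\delta\|_2+\delta\|k_\delta'\|_2\lesssim\delta^{-1/2}$.
\end{proof}

\subsection{The estimate in arbitrary dimension}

Partition the torus into the standard cubes $Q$ of side $\delta_J$, and define
\begin{align*}
\|p\|_{(J)}&=\max_Q\Big(\frac1{|Q|}\int_Qp^2\Big)^{1/2},&
\|e\|_{1,J}&=\|e\|_\infty+\delta_J\|\nabla e\|_\infty,\\
[u]_J&=\max_{\beta\in\{0,1,2\}^d}\delta_J^{|\beta|}\|\partial^\beta u\|_{(J)},&
\{r\}_J&=\max_{\beta\in\{0,1\}^d}\delta_J^{|\beta|}\|\partial^\beta r\|_\infty.
\end{align*}
The partitions are nested, so $\|p\|_{(J)}\le\|p\|_{(J+1)}$. Convolution with a measure has norm at most $C_d$ times its total variation with respect to $\|\cdot\|_{(J)}$. In particular, $[K_Jp]_J\le C_d\|p\|_{(J)}$.

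\begin{lemma}\label{lem:key}
For every $J\ge1$ and every continuous $\varphi$, there is a unique spline $p$ with $T_Jp=\varphi$ on the grid. If $\varphi=a_Ju+T_Jr$, then
\[
\|p\|_{(J)}+a_J^{-1}\|\varphi-T_Jp\|_{1,J}\le C_d\big([u]_J+\{r\}_J\big).
\]
\end{lemma}
\begin{proof}
Dilate by $\delta_J^{-1}$ and divide by $a_J$. We may then take $J=0$, with $\delta_0=a_0=1$, on a torus of side at least $200$. Note that $\sum_{j\ge0}a_j/\delta_j\le2$. Put $A=[u]_0+\{r\}_0$.

Fix a point $z$ and apply Lemma~\ref{lem:1d} in each coordinate, with center $z_i$. We keep the notation $\Lambda$, $q^\pm$, $\|\cdot\|_\delta$ for the tensor products, and put
\[
\Omega_z(x)=\prod_ie^{\eta\varrho_i(x_i,z_i)},\qquad\|q\|_*^2=\sum_{j\ge0}a_j\|q\|_{\delta_j}^2.
\]
By \eqref{eq:i}, each one-dimensional pairing is represented by an operator within $C_0\sqrt\eta$ of the identity, where $C_0$ is absolute. Choose $\eta=\eta(d)$ with $(1+C_0\sqrt\eta)^d\le\frac32$. The tensor product of these operators is then within $\frac12$ of the identity. Summing over $j$ gives
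\begin{equation}\label{eq:coer}
\langle\Lambda q^+,T_0q^-\rangle\ge\tfrac12\|q\|_*^2.
\end{equation}
The left side involves only the values of $T_0q^-$ on the grid, and $q\mapsto q^-$ is bijective. This proves uniqueness, and existence follows by counting dimensions.

Let $(\chi_z)$, indexed by the integer points, be a smooth partition of unity formed by translates of one function supported in $(-1,1)^d$. Let $p_z$ solve the problem with data $\chi_z\varphi$. Write $p_z=q^-$, using the weights centered at $z$. The tensor product of \eqref{eq:ii} gives
\[
|\langle\Lambda q^+,\chi_zu\rangle|\le C_dA\|q\|_{\delta_0},\qquad
|\langle\Lambda q^+,\chi_zK_jr\rangle|\le C_dA\|q\|_{\delta_j}.
\]
In the second bound, the first derivative in each variable is placed on $r$. A second derivative is placed on $k_{\delta_j}$, and its cost $\delta_j^{-1}$ is cancelled by the weight in \eqref{eq:ii}. Now \eqref{eq:coer} and the Cauchy--Schwarz inequality yield $\|q\|_*\le C_dA$.

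Let $Q$ be a unit cube containing $x$. Tensor products of the bounds in \eqref{eq:iii} show that
\[
\|p_z\|_{L^2(Q)}+|T_0p_z(x)|+|\nabla T_0p_z(x)|\le\frac{C_d}{\Omega_z(x)}\sum_{j\ge0}a_j\delta_j^{-1/2}\|q\|_{\delta_j}\le\frac{C_dA}{\Omega_z(x)}.
\]
We have $p_z=0$ unless $z_i\in\cN_i$ for every $i$. For such $z_i$, the set $[z_i-1,z_i+1]\cap\cN_i$ has length at least $1$. Consequently
\[
\sum_{z_i\in\cN_i}e^{-\eta\varrho_i(x_i,z_i)}\le3e\int_{\cN_i}e^{-\eta\varrho_i(x_i,t)}\,dt\le\frac{6e}\eta.
\]
Summing over $z$ bounds $\|p\|_{(0)}+\|T_0p\|_{1,0}$ by $C_dA$. Finally $\|\varphi\|_{1,0}\le C_dA$, where for $u$ we use the one-dimensional Sobolev inequality in each variable.
\end{proof}

\section{Uniform convergence of the posterior and its derivative process}\label{sec:conv}

Let $\zeta$ be a smooth even function on $\mathbb R^d$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $F_l$ be the Fourier multiplier $\zeta(\delta_l\xi)$ for $l\ge1$, and let $F_0=0$. For periodic $f$ with $\|f\|_{C^{1,\alpha-1}}\le1$, put $f_l=(F_l-F_{l-1})f$. Taylor's formula and Bernstein's inequality give
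\begin{equation}\label{eq:lp}
\delta_l^{|\beta|}\|\partial^\beta f_l\|_\infty\le C\delta_l^\alpha,\qquad\beta\in\{0,1,2\}^d.
\end{equation}
We need three lemmas. The first deals with the fine scales, and it is here that their wide separation is essential.

\begin{lemma}\label{lem:fine}
Let $M$ be large enough in terms of $d$ and $\alpha-\tau$, and let $f$ as above be a trigonometric polynomial. For every $J\ge1$ there are a spline $q_J$ and a function $e_J$ vanishing on the grid such that
\[
\sum_{l\ge J}f_l=T_Jq_J+e_J,\qquad\|q_J\|_{(J)}\le C\delta_J^{\alpha-\tau},\qquad\|e_J\|_{1,J}\le C\delta_J^\alpha.
\]
\end{lemma}
\begin{proof}
Take $q_J=e_J=0$ for large $J$, and proceed downwards. Since $T_{J+1}=T_J-a_JK_J$,
\[
\sum_{l\ge J}f_l=T_Jq_{J+1}+e_{J+1}+a_Ju_J,\qquad u_J=a_J^{-1}f_J-K_Jq_{J+1}.
\]
By \eqref{eq:lp}, $[u_J]_J\le C\delta_J^{\alpha-\tau}+C_d\|q_{J+1}\|_{(J+1)}$. Let $p_J$ be the spline given by Lemma~\ref{lem:key} for the data $a_Ju_J$. Put
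\[
q_J=q_{J+1}+p_J,\qquad e_J=e_{J+1}+a_Ju_J-T_Jp_J.
\]
The numbers $b_J=\delta_J^{\tau-\alpha}\|q_J\|_{(J)}$ then satisfy
\[
b_J\le C+C_dM^{\tau-\alpha}b_{J+1}.
\]
As $C_d$ does not depend on $M$, we can arrange that $C_dM^{\tau-\alpha}\le\frac12$. Then $b_J\le2C$ for all $J$, and Lemma~\ref{lem:key} gives $\|e_J-e_{J+1}\|_{1,J}\le C\delta_J^\alpha$. Because $\alpha>1$, these bounds sum geometrically for both the values and the gradients.
\end{proof}

The operator $T$ has the positive symbol $\mu(\xi)=\sum_{j\ge1}a_j\hat K(\delta_j\xi)$, where $\hat K(\xi)=\prod_i\hat k(\xi_i)$. It is therefore invertible on trigonometric polynomials.

\begin{lemma}\label{lem:inv}
On the range of $F_l-F_{l-1}$, the operator $T^{-1}$ is convolution with a function of $L^1$ norm at most $C/a_l$.
\end{lemma}
\begin{proof}
For $l=1$ only finitely many frequencies are involved. For $l\ge2$ consider
\[
\mu_l(\xi)=a_l^{-1}\mu(\xi/\delta_l)=\sum_{n>-l}M^{-n\tau}\hat K(M^{-n}\xi)
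\]
on the annulus $1/M\le|\xi|\le2$. Let $\mathcal A$ be the Banach algebra of restrictions to this annulus of Fourier transforms of $L^1(\mathbb R^d)$ functions, with the quotient norm. By Wiener's lemma, an element of $\mathcal A$ without zeros is invertible.

Since $|\xi|^2\hat K(\xi)$ is the transform of a finite measure, $\|\hat K(R\,\cdot)\|_{\mathcal A}\le C\min(1,R^{-2})$. As $0<\tau<2$, the sequence $\mu_l$ converges in $\mathcal A$. Its terms and its limit are strictly positive. Inversion is continuous, so $\sup_l\|1/\mu_l\|_{\mathcal A}<\infty$. Rescaling and periodizing completes the proof.
\end{proof}

The last lemma deals with the scales coarser than the grid. Put $L_J=T-T_J$ and
\[
B_J(\psi)=\max\big\{\delta_J^{|\beta|}\|\partial^\beta\psi\|_\infty:\ \beta\in\{0,1,2\}^d,\ |\beta|\ge2\big\}.
\]

\begin{lemma}\label{lem:coarse}
Suppose that $h\le\delta_J$.
\begin{itemize}
\item[(a)] For every $p\in L^2$, $[a_J^{-1}L_J(p-F_Jp)]_J\le C_dM^{\tau-2}\|p\|_{(J)}$.
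\item[(b)] For every smooth $\psi$, one can write $T\psi=Tq+a_Ju+T_Jr$, where $q$ is a spline and $[u]_J+\{r\}_J\le C_d(h/\delta_J)B_J(\psi)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j<J$ put $R=\delta_j/\delta_J$, so that $a_j/a_J=R^\tau$. We have $\sum_{j<J}R^{\tau-2}\le2M^{\tau-2}$. For $\beta\in\{0,1,2\}^d$, the measure $\delta_J^{|\beta|}\partial^\beta K_j$ has total variation at most $C_dR^{-|\beta|}$.

For (a) it suffices to bound the total variation of $\delta_J^{|\beta|}\partial^\beta(K_j-F_JK_j)$ by $C_dR^{-2}$. This is immediate when $|\beta|\ge2$. Otherwise use $\|v-F_Jv\|_{L^1}\le C_d\delta_J^n\|\nabla^nv\|_{\rm TV}$ with $v=\partial^\beta K_j$ and $n=2-|\beta|$.

For (b), select from the knots in each coordinate a subset with gaps in $[h,3h]$. Let $\Pi_i$ be the $L^2$ projection onto the linear splines with these knots. Its norm on $L^\infty$ is at most $3$, by diagonal dominance of the Gram matrix of the hat functions \citep[cf.][]{Ci}. Comparing $\Pi_iv$ with the linear interpolant of $v$, and using the lower bound on the gaps, we get
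\[
\|(\Pi_iv)'\|_\infty\le C_d\|v'\|_\infty,\qquad
\|v-\Pi_iv\|_\infty+h\|(v-\Pi_iv)'\|_\infty\le C_dh^2\|v''\|_\infty.
\]
Put $q=\Pi_1\cdots\Pi_d\psi$, $r=\psi-q$ and $u=a_J^{-1}L_Jr$. The identity $r=\sum_i\Pi_1\cdots\Pi_{i-1}(\psi-\Pi_i\psi)$ gives $\{r\}_J\le C_d(h/\delta_J)B_J(\psi)$.

It remains to show that $\delta_J^{|\beta|}\|\partial^\beta K_jr\|_\infty\le C_dR^{-2}\|r\|_\infty$ for $j<J$. Again this is immediate when $|\beta|\ge2$. For $|\beta|\le1$ we use that $r$ is orthogonal to the splines on the selected knots. Linear interpolation at these knots approximates any translate of $k_{\delta_j}$ with $L^1$ error $O(h^2/\delta_j^2)$, and any translate of $\delta_jk_{\delta_j}'$ with $L^1$ error $O(h/\delta_j)$. Taking products, any translate of $\delta_j^{|\beta|}\partial^\beta K_j$ lies within $C_d(h/\delta_j)^{2-|\beta|}\le C_dR^{|\beta|-2}$ of such a spline in $L^1$. This gives the required bound.
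\end{proof}

\begin{theorem}\label{th:mean}
Let $d\ge1$ and $1<\tau<\alpha\le2$, and let $M$ be sufficiently large in terms of $d,\alpha,\tau$. For the covariance \eqref{eq:cov}, every $f$ and every grid satisfying Assumption~\ref{ass},
\[
\|f-m_Xf\|_\infty\le Ch^\alpha\|f\|_{C^{1,\alpha-1}},\qquad
\|\nabla f-\nabla m_Xf\|_\infty\le Ch^{\alpha-1}\|f\|_{C^{1,\alpha-1}}.
\]
The constant $C$ depends only on $d,\alpha,\tau,M$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:red} it suffices to prove \eqref{eq:goal}. The functions $F_nf$ converge to $f$ in $C^1$, with norms at most $C_d\|f\|_{C^{1,\alpha-1}}$. Since $\cE$ is continuous on $C^1$ for a fixed grid, we may assume that $f$ is a trigonometric polynomial of norm at most $1$.

Let $\varepsilon\in(0,1)$ be a constant to be chosen below. Let $J$ be the largest positive integer with $h\le\varepsilon\delta_J$, or $J=1$ if there is none. Then $\delta_J\le Mh/\varepsilon$, so it is enough to show that $\|\cE f\|_{1,J}\le C\delta_J^\alpha$. The operator $\cE$ annihilates $Tq$ for every spline $q$, and fixes every function that vanishes on the grid. Hence Lemma~\ref{lem:fine} gives
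\begin{equation}\label{eq:split}
\cE f=e_J-\cE L_Jq_J+\cE F_{J-1}f.
\end{equation}
If $J=1$, the last two terms vanish and we are done. So assume that $J\ge2$, in which case $h\le\varepsilon\delta_J$.

Let $\Gamma$ be the supremum of $a_J^{-1}\|\cE L_Jp\|_{1,J}$ over splines with $\|p\|_{(J)}\le1$. It is finite, since the splines form a finite-dimensional space. With $\varphi$ and $p$ as in Lemma~\ref{lem:key}, we have $\cE\varphi=(\varphi-T_Jp)-\cE L_Jp$. Therefore
\begin{equation}\label{eq:abs1}
a_J^{-1}\|\cE(a_Ju+T_Jr)\|_{1,J}\le C_d(1+\Gamma)\big([u]_J+\{r\}_J\big).
\end{equation}
By Lemma~\ref{lem:coarse}(b) it follows that
\begin{equation}\label{eq:abs2}
a_J^{-1}\|\cE T\psi\|_{1,J}\le C_d(1+\Gamma)\,\varepsilon B_J(\psi).
\end{equation}

For a spline $p$ with $\|p\|_{(J)}\le1$, write
\[
L_Jp=L_J(p-F_Jp)+T\psi,\qquad\psi=F_Jp-T^{-1}F_JT_Jp.
\]
By Lemma~\ref{lem:inv}, the kernel of $T^{-1}F_J$ has $L^1$ norm at most $C/a_J$, and that of $T_J$ has norm at most $2a_J$. Thus $\|\psi\|_{(J)}\le C$. The spectrum of $\psi$ lies in $|\xi|\le2/\delta_J$, so $\psi$ is reproduced by a Schwartz kernel at scale $\delta_J$, and $B_J(\psi)\le C$. Now Lemma~\ref{lem:coarse}(a), \eqref{eq:abs1} and \eqref{eq:abs2} give
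\[
\Gamma\le(1+\Gamma)(C_dM^{\tau-2}+C\varepsilon).
\]
Choose first $M$ and then $\varepsilon$ so that the last factor is at most $\frac12$. Then $\Gamma\le1$.

By Lemma~\ref{lem:fine}, the first two terms of \eqref{eq:split} now have norm at most $C\delta_J^\alpha$. For the third, $F_{J-1}f=T\psi$ with $\psi=\sum_{l<J}T^{-1}f_l$. Lemma~\ref{lem:inv} and \eqref{eq:lp} give
\[
B_J(\psi)\le C\sum_{l<J}(\delta_J/\delta_l)^2\,\delta_l^{\alpha-\tau}\le C\delta_J^{\alpha-\tau},
\]
and \eqref{eq:abs2} finishes the proof.
\end{proof}

\begin{remark}
Both rates are optimal on every grid, by the usual argument. Suppose that $[t,t+h]$ is a cell of $X_i$, and let $b\ne0$ be smooth and supported in $(0,1)$. The two functions $\pm h^\alpha b((x_i-t)/h)$ have bounded norm and produce the same data. Their values differ by order $h^\alpha$ and their gradients by order $h^{\alpha-1}$.
\end{remark}

\begin{theorem}\label{th:draws}
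Under the conditions of Theorem~\ref{th:mean}, let $g_X$ be a draw from the posterior, and recall that $\nu=(1+\tau)/2$. For $t\ge0$, with probability at least $1-e^{-t}$,
\[
\|\partial^\beta(g_X-f)\|_\infty\le Ch^{\alpha-|\beta|}\|f\|_{C^{1,\alpha-1}}+C\sigma h^{\nu-|\beta|}\sqrt{t+\log(2/h)}\qquad\text{for all }|\beta|\le1.
\]
\end{theorem}
\begin{proof}
The standard deviation of $\partial^\beta g_X(x)/\sigma$ is the supremum of $|\partial^\beta u(x)|$ over those $u$ in the unit ball of $\cH$ that vanish on $X$. For such $u$, Rolle's theorem shows that each $\partial_iu$ has a zero in every closed cell. Lemma~\ref{lem:reg} then gives $|\partial^\beta u|\le Ch^{\nu-|\beta|}$.

Conditioning does not increase variances, so the increments of the centered process $\partial^\beta(g_X-m_Xf)/\sigma$ have standard deviation at most $C|x-y|^{\nu-1}$. Dudley's entropy bound shows that its expected supremum norm is at most $Ch^{\nu-|\beta|}\sqrt{\log(2/h)}$. The Borell--TIS inequality and Theorem~\ref{th:mean} give the result; see \citet{AT} for both Gaussian inequalities.
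\end{proof}

\begin{remark}\label{rem:as}
Take $\alpha=2$, $\tau=2-\gamma$ with $0<\gamma<1$, and a fixed $\sigma$. Let the $n$-th grid have largest gap $h_n=O(n^{-b})$ for some $b>0$. By the Borel--Cantelli lemma with $t=2\log n$, the draws and their gradients almost surely have uniform errors $O(h_n^{3/2-\gamma})$ and $O(h_n^{1/2-\gamma})$, however the draws are coupled. If one instead allows the rescaling $\sigma=h_n$, their errors are $O(h_n^2)$ and $O(h_n)$.
\end{remark}

\section{Divergence for standard priors and for augmented grids}\label{sec:lower}

In this section $c$ is any strictly positive definite covariance on $\cX$ that is \emph{differentiable}, in the sense that $\Phi:\cX\to\cH$ is $C^1$. The prior is centered. For $G\in\cH$, the function $m_XG$ is the orthogonal projection of $G$ onto $V_X=\operatorname{span}\{\Phi(y):y\in X\}$.

\begin{lemma}\label{lem:crit}
(a) For every finite $Z\subset\cX$ there are an interior point $y\notin Z$ and $G\in\cH$ such that $G=0$ on $Z\cup\{y\}$ and $\nabla G(y)\ne0$.

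(b) Let $G,\lambda\in\cH$ with $\langle G,\lambda\rangle\ne0$. Suppose that, as $\rho\to0$, designs $X_\rho$ and functions $f_\rho$ satisfy $\operatorname{dist}(\lambda,V_{X_\rho})\to0$, $f_\rho=G$ on $X_\rho$, and $\|f_\rho\|_{C^2}\to0$. Then $\|m_{X_\rho}\|_{C^2\to L^\infty}\to\infty$.
\end{lemma}
\begin{proof}
(a) Elements of $\cH$ can take arbitrary values on a finite set. So there are $u,v\in\cH$ vanishing on $Z$, and an interior ball on which $v\ne0$ and $u/v$ is not constant. Choose $y$ in this ball with $\nabla(u/v)(y)\ne0$, and take $G=u-(u/v)(y)\,v$.

(b) The functions $m_{X_\rho}f_\rho=m_{X_\rho}G$ are bounded in $\cH$, and their inner products with $\lambda$ tend to $\langle G,\lambda\rangle\neq0$. No subsequence can tend to zero uniformly, since it would then tend to zero weakly in $\cH$.
\end{proof}

\begin{theorem}\label{th:lower}
In each of the following cases there are nested designs $X^{(n)}$, containing Cartesian grids with largest gap at most $1/n$, such that $\limsup_n\|m_{X^{(n)}}f\|_\infty=\infty$ for a residual set of $f\in C^2(\cX)$.
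\begin{itemize}
\item[(a)] $d\ge3$, and $c$ is a product of differentiable, strictly positive definite univariate covariances.
\item[(b)] $d\ge5$, and $c$ is an isotropic Mat\'ern covariance with smoothness parameter above $1$.
\item[(c)] $d\ge3$, and $c$ is any differentiable, strictly positive definite covariance.
\end{itemize}
In cases (a) and (b) the designs are themselves Cartesian grids.
\end{theorem}
\begin{proof}
By induction and the Banach--Steinhaus theorem, it suffices to enlarge any given grid $Z=\prod_iZ_i$ to designs of the required type that satisfy Lemma~\ref{lem:crit}(b).

(a) Apply Lemma~\ref{lem:crit}(a) to each factor, obtaining $G_i$ and $y_i$. Put $G=\bigotimes_iG_i$, $\lambda=\bigotimes_i\Phi_i'(y_i)$ and $X_\rho=\prod_i(Z_i\cup\{y_i,y_i+\rho\})$. Then $\langle G,\lambda\rangle\ne0$, and $\lambda$ is a limit of mixed difference quotients lying in $V_{X_\rho}$. On $X_\rho$, the function $G$ vanishes except at one point, where it is $O(\rho^d)$. A bump of radius $\rho/2$ matches these data and has $C^2$ norm $O(\rho^{d-2})$.

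(b) Here $\cH$ consists of restrictions of functions in $H^s(\mathbb R^d)$, with $s>1+d/2\ge7/2$. The map $u\mapsto\int_{[0,1]^{d-1}}u(\cdot,x')\,dx'$ is bounded into $H^s(0,1)$, and hence into $C^{3,\gamma}[0,1]$ for some $\gamma>0$. Fix $y\in(0,1)\setminus Z_1$, and let $\lambda$ represent the third derivative of this average at $y$. Third difference quotients converge to $\lambda$ in norm, and the integrals are norm limits of Riemann sums. So $\operatorname{dist}(\lambda,V_{X_\rho})\to0$ if we add $y,y+\rho,y+2\rho,y+3\rho$ to $Z_1$ and refine the other $Z_i$ sufficiently.

Let $G$ be a smooth function of $x_1$ that vanishes on $Z_1$ and equals $(x_1-y)^3$ near $y$. Then $\langle G,\lambda\rangle=6$. Take $f_\rho=G\,\chi((x_1-y)/\rho)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,3]$. Its $C^2$ norm is $O(\rho)$.

(c) Take $G$ and $y$ from Lemma~\ref{lem:crit}(a), and assume that $\partial_dG(y)\ne0$. Then $(t,s)=(x_1,\dots,x_{d-1},G(x))$ are $C^1$ coordinates on a neighborhood of $y$ at positive distance from $Z$. Let $\Psi(t,s)$ be $\Phi$ in these coordinates, so that $\langle G,\Psi(t,s)\rangle=s$. Let $\lambda$ be the average of $\partial_s\Psi(t,0)$ over a small fixed cube of values of $t$. Then $\langle G,\lambda\rangle=1$.

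Divide this cube into $N\asymp\rho^{1-d}$ cubes of side $3\rho$ with lower corners $t_i$, and let $v$ be the first coordinate vector. Since $\Psi$ is $C^1$, the vectors
\[
\xi_i=\Psi(t_i,0)-2\Psi(t_i+\rho v,0)+\Psi(t_i+2\rho v,0)
\]
have norm at most $\rho\gamma_\rho$, where $0<\gamma_\rho\to0$. By averaging over signs, there are $\epsilon_i=\pm1$ with $\|\sum_i\epsilon_i\xi_i\|\le\sqrt N\rho\gamma_\rho$. Put $b=\rho\sqrt{\gamma_\rho/N}$. Form $X_\rho$ by adding to $Z$ the points with coordinates $(t_i,\epsilon_ib)$, $(t_i+\rho v,0)$ and $(t_i+2\rho v,0)$. Then $V_{X_\rho}$ contains
\[
\frac1N\sum_i\frac{\Psi(t_i,\epsilon_ib)-\Psi(t_i,0)}{\epsilon_ib}+\frac1{Nb}\sum_i\epsilon_i\xi_i.
\]
The first term tends to $\lambda$, and the second has norm at most $\sqrt{\gamma_\rho}$. The new points are $\rho$-separated, and $|G|\le b$ on them. Disjoint bumps therefore match $G$ on $X_\rho$ with $C^2$ norm $O(b\rho^{-2})=O(\sqrt{\gamma_\rho}\,\rho^{(d-3)/2})$, which tends to zero.
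\end{proof}

\begin{remark}
The posterior is symmetric about its mean, so its draws cannot converge uniformly in probability in any of these cases. The mechanism in (c) is analogous to the Babu\v ska paradox, in which a slightly oscillating boundary imposes an additional derivative condition in the limit; see \citet{AL}.
\end{remark}

\section{Summary and conclusion}\label{sec:end}

\subsection{Why the dimension does not enter the exponents}

Our covariance adds Brownian sheets smoothed at widely separated scales. On a Cartesian grid the posterior mean is then a smoothed multilinear spline. Passing from one scale to the next costs a factor depending only on $d$, and gains a factor $M^{\tau-\alpha}$. A large $M$ absorbs the cost, so the dimension affects the constants but not the rates. The product structure of the design is essential. By Theorem~\ref{th:lower}(c), an algorithm that augments the grid with further points cannot inherit the guarantee for $d\geq3$ without some control of where those points fall.

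\subsection{Limitations and open questions}

The constants grow rapidly with $d$, and we make no claim of practical efficiency. Our prior also differs from that of \citet{RB}. Its mixed second derivatives are H\"older rather than Lipschitz continuous, and Theorem~\ref{th:draws} treats $\sigma$ as given instead of assigning it a prior. With $\sigma$ fixed, the exponents for the draws approach $3/2$ and $1/2$ but do not reach them. We do not know whether the draws of some other fixed Gaussian prior can reach or exceed these exponents on all Cartesian grids in high dimension.

\begin{thebibliography}{99}
\bibitem[Adler and Taylor(2007)]{AT} Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Arrieta and Lamberti(2017)]{AL} Arrieta, J. M. and Lamberti, P. D. (2017). Higher order elliptic operators on variable domains. Stability results and boundary oscillations for intermediate problems. \emph{J. Differential Equations}, 263. arXiv:1502.04373.
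\bibitem[Ciesielski(1963)]{Ci} Ciesielski, Z. (1963). Properties of the orthonormal Franklin system. \emph{Studia Math.}, 23.
\bibitem[Combes and Thomas(1973)]{CT} Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34.
\bibitem[Ehring et al.(2025)]{EVH} Ehring, T., Vogel, M.-P. and Haasdonk, B. (2025). Escaping the native space of Sobolev kernels by interpolation. arXiv:2512.07262.
\bibitem[Hangelbroek(2009)]{H} Hangelbroek, T. (2009). The penalized Lebesgue constant for surface spline interpolation. arXiv:0911.1815.
\bibitem[Hangelbroek et al.(2010)]{HNW} Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42.
\bibitem[Narcowich et al.(2006)]{NWW} Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. \emph{Constr. Approx.}, 24.
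\bibitem[Roy and Bhattacharya(2020)]{RB} Roy, S. and Bhattacharya, S. (2020). Function optimization with posterior Gaussian derivative process. arXiv:2010.13591, revised version.
\bibitem[Sch\"olpple and Steinwart(2023)]{SS} Sch\"olpple, M. and Steinwart, I. (2023). Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711.
\bibitem[Sharma and Meir(1966)]{SM} Sharma, A. and Meir, A. (1966). Degree of approximation of spline interpolation. \emph{J. Math. Mech.}, 15.
\bibitem[Vazquez and Bect(2009)]{VB} Vazquez, E. and Bect, J. (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.
\end{thebibliography}
\end{document}
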